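\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\bbP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sos}{sos}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\numberwithin{equation}{section}

\title{Sum-of-Squares Follows the Kikuchi Curve for Random $k$XOR,\\
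up to a Logarithm of the Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For fixed $\eps$ and $\ell\le n^{1-\delta}$, level $\ell$ of the Kikuchi
hierarchy certifies that a random $k$XOR instance has advantage at most
$\eps$ once it has
\[
 m\ \gtrsim\ \eps^{-2}\,n^{k/2}/\ell^{k/2-1}
\]
clauses. The existing sum-of-squares lower bounds for this problem come from
pseudoexpectations that satisfy clauses exactly. They explain a factor
$\eps^{-1}$ of this curve and leave the other factor unexplained.

We prove a lower bound with the full factor $\eps^{-2}$ and no logarithm of
$n$. For every fixed $k\ge3$, every $\eps\le1/18$, and every $\ell$ from $k/2$
to a small constant times $n$, sum-of-squares of degree $2\ell$ fails to
certify advantage $\eps$ when
\[
 m\ \lesssim\ \eps^{-2}\,n^{k/2}/\bigl(\ell\log(1/\eps)\bigr)^{k/2-1},
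\]
except with probability $2e^{-\eps^2m/2}$. The advantage may depend on $n$.
Wherever the Kikuchi bound applies, this determines the degree of strong
refutation to within a factor $O(\log(1/\eps))$, which we do not remove. For
small $\eps$, the lower bound extends to every predicate of Fourier degree
$k\ge3$ with random literals.

The proof has two ingredients. The first is a positivity inequality, valid on
every hypergraph with random signs, in which the exact closure required by the
Grigoriev--Schoenebeck construction is replaced by a weighted count of the
violations of closure. The second is a count of derivations limited in both
width and size.
\end{abstract}

\section{Introduction}\label{sec:intro}

A random $k$XOR instance consists of $m$ parity constraints on $n$ Boolean
variables, with independent uniform supports and signs. When $m\gg n/\eps^2$,
no assignment satisfies more than a $(1+\eps)/2$ fraction of them. Strong
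refutation is the task of certifying this. Its cost depends on three
quantities: the number of clauses, the target advantage $\eps$, and the degree
of the proof.

On the algorithmic side the dependence on all three is now understood in a wide
range. Following \cite{AOW,RRS,WEM}, Schmidhuber and Hastings~\cite{SH} showed
that normalized Kikuchi matrices give sum-of-squares (SoS) proofs of degree
$O_k(\ell)$ at
\begin{equation}\label{eq:curve}
 m\ \asymp\ \frac{\mathsf D_{k,\ell}}{\eps^2},
 \qquad
 \mathsf D_{k,\ell}:=\frac{n^{k/2}}{\ell^{k/2-1}},
\end{equation}
for fixed $\eps$ and $\ell\log n\le n^{1-\delta}$. They asked for an SoS lower
bound on the same curve. They also named the two defects of the lower bound of
Kothari, Mori, O'Donnell, and Witmer~\cite{KMOW}: it loses a logarithm of the
density, and it does not see $\eps$.

Zhu, Ren, and Liu~\cite{ZRL} removed the first defect. Their pseudoexpectation
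satisfies $\Omega(\mathsf D_{k,\ell})$ clauses exactly. Applied to a subset of
a larger instance, it achieves advantage $\eps$ up to
$m\asymp\mathsf D_{k,\ell}/\eps$. The gap between $\eps^{-1}$ and $\eps^{-2}$
matters because it enters the exponent of the running time. At $k=3$ and
density $\Delta=m/n$, it leaves the degree anywhere between
$n/(\eps^2\Delta^2)$ and $n/(\eps^4\Delta^2)$.

We show that the second expression is correct up to a factor $\log(1/\eps)$,
for $\eps\le1/18$ and in the range of the upper bound. The analogous statement
holds at every arity $k\ge3$. Thus the full SoS hierarchy improves on the
Kikuchi degree by at most a logarithm of the advantage, a factor that does not
grow with $n$.

\subsection{Two obstructions, and how they are removed}

To reach \eqref{eq:curve}, a pseudoexpectation should give every clause a bias
$\rho\asymp\eps$. Write $F_a$ and $y_a$ for the support and sign of clause $a$.
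For a set $A$ of clauses, let $y^A$ be the product of their signs and
$\partial A$ the symmetric difference of their supports.
Pseudo-calibration~\cite{BHK} suggests the moments
\begin{equation}\label{eq:moments}
 \Phi_y(x^U):=\sum_{A\in\cA:\ \partial A=U}\rho^{|A|}y^A
\end{equation}
for some family $\cA$ of clause sets. The difficulty is to choose $\cA$.

The first obstruction is positivity. The argument of Grigoriev and
Schoenebeck~\cite{Gri,Sch} needs $\cA$ to be closed under every symmetric
difference whose boundary is small. On the curve \eqref{eq:curve} the instance
is denser, by a factor $\eps^{-2}$, than those for which this closure can be
controlled. We therefore prove that closure may fail, and that each failure has
a price. If $A$ is a missing symmetric difference, its price is
$(2\rho)^{2|A|}$. The total price, times a dimension factor, bounds the
expected squared norm of the negative part of the moment matrix. Each clause
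costs $\rho^2$ rather than $\rho$, and this is the source of the factor
$\eps^{-2}$.

The second obstruction is the logarithm. To absorb the dimension factor, the
failures must be pushed out to sets of about $\ell\log n$ clauses. If $\cA$
contained all sets up to that size, we would obtain the curve at level
$\ell\log n$ instead of $\ell$. We include only the sets that can be derived
while keeping both the boundary and the size small. With high probability such
sets have balanced cuts of order $\ell\log(1/\eps)$, so they are no more
numerous than the curve at that level allows.

\subsection{Contributions}

The arity $k\ge3$ is fixed throughout. Precise statements are in
Section~\ref{sec:results}.
\begin{enumerate}
\item \emph{A lower bound with the quadratic dependence on the advantage
(Theorem~\ref{thm:main}).} For $\eps\le1/18$ and $k/2\le\ell\le e^{-23}n$,
degree $2\ell$ fails below the curve \eqref{eq:curve} taken at level
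$O_k(\ell\log(1/\eps))$.
\item \emph{The degree of strong refutation (Corollary~\ref{cor:degree}).} For
fixed $\eps\le1/18$, the degree is $R=n/(\eps^2\Delta)^{2/(k-2)}$ up to a
factor $O(\log(1/\eps))$, whenever $1\le R\le n^{1-\delta}$.
\item \emph{Positivity from approximate closure (Theorem~\ref{thm:closure}).}
This inequality holds for arbitrary supports and an arbitrary family
$\cA\ni\varnothing$. It requires uniform signs and $\rho\le1/2$.
\item \emph{General predicates (Theorem~\ref{thm:csp}).} For small $\eps$, the
lower bound holds for each predicate of Fourier degree $k\ge3$ in the
random-literal model.
\end{enumerate}

\subsection{Related work}\label{sec:related}

\paragraph{Lower bounds for sparse instances.}
Positivity through equivalence classes of monomials goes back
to~\cite{Gri,Sch}, and \cite{KMOW} treats general predicates. The closest work
to ours is~\cite{ZRL}, which determines the degree up to constants that depend
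on $\eps$. Section~\ref{sec:count} borrows two of its ideas: counting sets with
recursive balanced cuts, and examining the first line of a derivation that
lacks such cuts. We apply them to derivations of bounded size, at densities
where the argument of~\cite{ZRL} no longer excludes contradictions.

\paragraph{Pseudo-calibration.}
Moments of the form \eqref{eq:moments}, truncated by size, were introduced
in~\cite{BHK}. For dense Gaussian tensors they give lower bounds with a small
polynomial loss in the signal strength~\cite{HKP,PR}. The proofs
in~\cite{BHK,PR} factor the moment matrix approximately and bound norms of
graph matrices. We need neither step. Testing the moment matrix against
positive semidefinite functions of the input is a viewpoint taken
in~\cite{HKP}.

\paragraph{Smoothing positive semidefinite functions.}
Lee, Raghavendra, and Steurer~\cite{LRS} approximate such functions by
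low-degree squares in order to bound the size of semidefinite programs, and
\cite{KL,BI} do so after applying noise. Proposition~\ref{prop:gram} is closest
to the smoothing theorem of~\cite{OAI}, which builds a Gram representation one
coordinate at a time and tracks its squared Frobenius norm. That potential may
double at each coordinate. We have too many coordinates to afford any such
loss, and we avoid it by measuring the norm against a biased product measure.
Our other tool is the pivot analysis of Ailon, Charikar, and Newman~\cite{ACN}
for correlation clustering.

\subsection{Guide to the paper}

Section~\ref{sec:overview} outlines the argument and Section~\ref{sec:prelim}
records standard tools. Section~\ref{sec:positivity} uses only the randomness
of the signs, and Section~\ref{sec:count} only that of the supports; either can
be read first. Section~\ref{sec:proof} combines them, and
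Section~\ref{sec:csp} treats predicates.

\section{Model and main results}\label{sec:results}

An instance is a sequence $I=((F_1,y_1),\dots,(F_m,y_m))$. The supports $F_a$
are uniform $k$-subsets of $[n]$, the signs $y_a\in\{\pm1\}$ are uniform, and
all are independent. The advantage of $x\in\{\pm1\}^n$ is
\[
 V_I(x):=\frac1m\sum_{a=1}^my_ax^{F_a},\qquad x^F:=\prod_{i\in F}x_i.
\]
Polynomials in $x$ are reduced modulo $x_i^2=1$. Logarithms are natural.

\begin{definition}[Value and degree]
Let $2\ell\ge k$. A \emph{pseudoexpectation of degree $2\ell$} is a linear
functional $\pE$ on polynomials of degree at most $2\ell$ such that $\pE1=1$
and $\pE f^2\ge0$ whenever $\deg f\le\ell$. Put
$\sos_\ell(I):=\max_{\pE}\pE V_I$. Let $\deg_\eps(I)$ be the least even number
$2\ell\ge k$ for which $\eps-V_I$ is a sum of squares of polynomials of degree
at most $\ell$, or $\infty$ if there is none.
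\end{definition}

If $\sos_\ell(I)>\eps$, then $\deg_\eps(I)>2\ell$.

\begin{theorem}[Lower bound for strong refutation]\label{thm:main}
For each $k\ge3$ there is $c_k>0$ with the following property. Let
$0<\eps\le1/18$, let $\ell$ be an integer with $k/2\le\ell\le e^{-23}n$, and
put
\begin{equation}\label{eq:L}
 L:=\min\{\log(1/\eps),\ \log(en/\ell)\}.
\end{equation}
If
\begin{equation}\label{eq:threshold}
 m\le c_k\,\frac{n^{k/2}}{\eps^2(\ell L)^{k/2-1}},
\end{equation}
then $\sos_\ell(I)>\eps$ with probability at least $1-2e^{-\eps^2m/2}$.
\end{theorem}

\begin{corollary}[The degree of strong refutation]\label{cor:degree}
Let $k\ge3$, $0<\eps\le1/18$, $\Delta=m/n$, and
$R:=n/(\eps^2\Delta)^{2/(k-2)}$. If $R\le n$, then with probability at least
$1-2e^{-n/2}$,
\[
 \deg_\eps(I)\ge c'_k\,\frac{R}{\log(1/\eps)}.
\]
If $\eps$ and $\delta>0$ are fixed and $1\le R\le n^{1-\delta}$, then also
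$\deg_\eps(I)\le C_{k,\delta}R$ with probability $1-o(1)$. Neither constant
depends on $\eps$.
\end{corollary}

The upper bound in the corollary is that of~\cite{SH}.
Table~\ref{tab:bounds} compares the bounds.

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Source & Direction & Order of the degree\\
\midrule
Kothari--Mori--O'Donnell--Witmer~\cite{KMOW} & lower &
 $n/(\Delta^{2/(k-2)}\log\Delta)$\\
Zhu--Ren--Liu~\cite{ZRL} & lower & $n/\Delta^{2/(k-2)}$\\
\cite{ZRL}, applied to a $2\eps$ fraction of the clauses & lower &
 $n/(\eps\Delta)^{2/(k-2)}$\\
Corollary~\ref{cor:degree} & lower &
 $n/((\eps^2\Delta)^{2/(k-2)}\log(1/\eps))$\\
Schmidhuber--Hastings~\cite{SH} & upper & $n/(\eps^2\Delta)^{2/(k-2)}$\\
\bottomrule
\end{tabular}
\caption{Bounds on $\deg_\eps(I)$ for small fixed $\eps$, when $R\to\infty$ and
$R\le n^{1-\delta}$. The suppressed constants depend only on $k$ and $\delta$.}
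\label{tab:bounds}
\end{table}

The main tool is the following inequality. Fix arbitrary sets
$F_1,\dots,F_m\subseteq[n]$ and a family $\cA$ of subsets of $[m]$ that
contains $\varnothing$. Let $N:=\sum_{j\le\ell}\binom nj$. The \emph{moment
matrix} of \eqref{eq:moments} is the $N\times N$ matrix
\[
 M_y(S,S'):=\Phi_y(x^{S\sd S'}),\qquad |S|,|S'|\le\ell.
\]
The \emph{frontier} of $\cA$ is
\[
 \cA^+:=\bigl\{A\sd A':\ A,A'\in\cA,\ |\partial(A\sd A')|\le2\ell\bigr\}
 \setminus\cA.
\]
All matrix norms are Frobenius norms. For symmetric $M$, we write $M_-\succeq0$
for its negative part.

\begin{theorem}[Positivity from approximate closure]\label{thm:closure}
For $0<\rho\le1/2$ and uniform $y\in\{\pm1\}^m$,
\[
 \E_y\|(M_y)_-\|^2\ \le\ 3N\sum_{A\in\cA^+}(2\rho)^{2|A|}.
\]
\end{theorem}

\begin{remark}[What is and is not matched]
Corollary~\ref{cor:degree} identifies the exponents of $n$, $\Delta$, and
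$\eps$, with no logarithm of $n$ or $\Delta$. It falls short of a
constant-factor answer by $\log(1/\eps)$. When $\eps$ is polynomially small,
that factor is of order $\log n$. The results concern SoS degree and do not
bound the running time of arbitrary algorithms.
\end{remark}

\section{Overview of the proofs}\label{sec:overview}

\subsection{From signs to a graph}

To bound the negative part of $M_y$, we pair $M_y$ with an arbitrary positive
semidefinite function $P(y)$. We represent the noisy Fourier coefficients of
$P$ by one positive semidefinite matrix $G$. Its rows are \emph{states}
$(B,S)$, where $B$ is a set of clauses and $S$ a set of at most $\ell$
variables. The pairing becomes the sum of the entries of $G$ over the edges of
a fixed graph, in which two states are adjacent when they differ by a member of
$\cA$ and its boundary. If this graph were a disjoint union of cliques, the sum
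would be nonnegative.

\subsection{From a graph to cliques}

Every induced path with two edges has endpoints that differ by a member of the
frontier. The pivot algorithm therefore turns the graph into a union of cliques
at a cost proportional to the weight of the frontier. The matrix $G$ satisfies
a weighted Frobenius bound, and Cauchy--Schwarz converts this cost into a bound
on the pairing. The weights come from a product measure of density about
$\rho^4$, and they assign the price $(2\rho)^{2|A|}$ to a difference $A$.

\subsection{Choosing the family}

We close the single clauses under symmetric differences of boundary at most
$2\ell$ and size at most $2T$, where $T\approx\ell\log(en/\ell)$. The members
of size at most $T$ form $\cA$, so the frontier consists of long derivable
sets. If a derivable set has no balanced cuts of order $w$, then some set of
$O(T)$ clauses has about $w$ variables of degree at least three. The expected
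number of such witnesses is at most $\eps^{-O(T)}(w/n)^{\Omega(w)}$, which is
small for $w\asymp\ell\log(1/\eps)$. This comparison is the only reason for the
loss in Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Concentration of the value}

The uniform expectation shows that $\sos_\ell(I)\ge0$. Every pseudoexpectation
satisfies $|\pE x^U|\le1$ for $|U|\le2\ell$, because its moment matrix is
positive semidefinite with unit diagonal. Replacing one clause thus changes
$\sos_\ell(I)$ by at most $2/m$. The bounded-differences
inequalities~\cite[Corollary 3.2 and Theorem 6.2]{BLM} give
\begin{equation}\label{eq:concentration}
 \Var\sos_\ell(I)\le\frac1m,
 \qquad
 \bbP\{\sos_\ell(I)\le\E\sos_\ell(I)-\eps\}\le e^{-\eps^2m/2}.
\end{equation}

\subsection{Weighted correlation clustering}

Let $\sim$ be a reflexive symmetric relation on a finite set with positive
weights $\pi$. Give a pair $\{s,t\}$ the weight $\pi(s)\pi(t)$. Call the pair
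\emph{open} if $s\not\sim t$ but $s\sim u\sim t$ for some $u$. The next lemma
is a vertex-weighted form of the analysis in~\cite{ACN}.

\begin{lemma}[Pivoting]\label{lem:pivot}
There is an equivalence relation $\approx$ such that the pairs on which $\sim$
and $\approx$ disagree have total weight at most three times that of the open
pairs.
\end{lemma}
\begin{proof}
In each round, choose a remaining element $u$ with probability proportional to
$\pi(u)$. The remaining elements related to $u$ form a class and are removed.
Call a set of three elements a \emph{wedge} if exactly two of its pairs are
related. A pair $\{s,t\}$ is misclassified only if some $u$ is chosen while
$\{s,t,u\}$ is a wedge of remaining elements.

For a wedge $W$, let
\[
 q_W:=\E\sum_{\text{rounds}}
 \frac{\mathbf 1\{\text{all of $W$ remains}\}}{\text{total remaining weight}}.
\]
For $u\in W$, the probability that $u$ is chosen while all of $W$ remains is
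$\pi(u)q_W$. The expected misclassified weight is therefore at most
$3\sum_Wq_W\prod_{u\in W}\pi(u)$.

Each wedge contains exactly one open pair. Fix an open pair $\{s,t\}$. Choosing
a common neighbor $u$ while $s,t$ remain removes them both, so these events are
disjoint for different $u$. Hence $\sum_u\pi(u)q_{\{s,t,u\}}\le1$, with the sum
over common neighbors. Multiply by $3\pi(s)\pi(t)$ and sum over open pairs.
\end{proof}

\section{Positivity from approximate closure}\label{sec:positivity}

Fix $0<\rho\le1/2$, and let $p\in(0,1/2]$ solve
\begin{equation}\label{eq:p}
 \sqrt{p(1-p)}=2\rho^2.
\end{equation}
Put $\sigma_0:=1-p$ and $\sigma_1:=p$. For $B\subseteq[m]$ define
$\pi(B):=\bigl(p^{|B|}(1-p)^{m-|B|}\bigr)^{1/2}$. Multiplying over coordinates
gives
\begin{equation}\label{eq:price}
 \sum_{B\subseteq[m]}\pi(B)\,\pi(B\sd A)
 =\bigl(2\sqrt{p(1-p)}\bigr)^{|A|}=(2\rho)^{2|A|}.
\end{equation}

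\subsection{One coordinate}

\begin{lemma}\label{lem:one}
Let $P^+,P^-\succeq0$ be real $d\times d$ matrices, and put
$P_0:=(P^++P^-)/2$ and $P_1:=(P^+-P^-)/2$. There is a positive semidefinite
block matrix $G=(G_{ij})_{i,j\in\{0,1\}}$ with
\[
 G_{00}+G_{11}=P_0,\qquad G_{01}+G_{10}=\rho P_1,\qquad
 \sum_{i,j}\frac{\|G_{ij}\|^2}{\sqrt{\sigma_i\sigma_j}}
 \le\frac{\|P^+\|^2+\|P^-\|^2}2.
\]
\end{lemma}
\begin{proof}
Let $X:=(\sqrt{P^+}+\sqrt{P^-})/2$ and $Y:=(\sqrt{P^+}-\sqrt{P^-})/2$. Then
$X\pm Y\succeq0$, $X^2+Y^2=P_0$, and $XY+YX=P_1$. Since $X\succeq0$,
\begin{equation}\label{eq:XY}
 \|P_1\|^2=2\|XY\|^2+2\|X^{1/2}YX^{1/2}\|^2\ge2\|XY\|^2.
\end{equation}
Next, as in the Powers--St{\o}rmer inequality~\cite{PS}, work in an orthonormal
eigenbasis of $Y$, with eigenvalues $\mu_i$. There $X_{ii}\ge|\mu_i|$ and
$(P_1)_{ii}=2\mu_iX_{ii}$, so
\begin{equation}\label{eq:YY}
 \|P_1\|^2\ge4\sum_i\mu_i^4=4\|Y^2\|^2.
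\end{equation}

The matrix
\[
 H:=\begin{pmatrix}X\\ \rho Y\end{pmatrix}
 \begin{pmatrix}X&\rho Y\end{pmatrix}
 +\begin{pmatrix}(1-\rho^2)Y^2&0\\0&0\end{pmatrix}
\]
is positive semidefinite. So is the matrix $H'$ obtained by exchanging its two
block rows and its two block columns. Take $G:=(1-p)H+pH'$. With
$K:=(1-2p)\rho^2Y^2$, its blocks are
\[
 G_{00}=(1-p)P_0-K,\qquad G_{11}=pP_0+K,\qquad
 G_{01}=G_{10}^{\mathsf T}=\rho\bigl((1-p)XY+pYX\bigr).
\]
The two linear identities follow. In the weighted norm of the diagonal blocks,
the terms linear in $K$ cancel. By \eqref{eq:p} and \eqref{eq:YY},
\[
 \frac{\|G_{00}\|^2}{1-p}+\frac{\|G_{11}\|^2}{p}
 =\|P_0\|^2+\frac{\|K\|^2}{p(1-p)}
 \le\|P_0\|^2+\frac{\|P_1\|^2}{16}.
\]
By \eqref{eq:p} and \eqref{eq:XY}, the off-diagonal blocks contribute at most
$2\rho^2\|XY\|^2/(2\rho^2)\le\|P_1\|^2/2$. The total is at most
$\|P_0\|^2+\|P_1\|^2=(\|P^+\|^2+\|P^-\|^2)/2$.
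\end{proof}

\subsection{A Gram representation with no loss per coordinate}

For a matrix-valued function $P$ on $\{\pm1\}^m$, write
$\widehat P(A):=\E_y[y^AP(y)]$.

\begin{proposition}\label{prop:gram}
Let $P(y)\succeq0$ be a real $d\times d$ matrix for each $y\in\{\pm1\}^m$.
There is a positive semidefinite matrix $G$, with $d\times d$ blocks $G(B,B')$
indexed by $B,B'\subseteq[m]$, such that
\begin{align}
 \sum_BG(B,B\sd A)&=\rho^{|A|}\widehat P(A)
 \qquad\text{for every }A\subseteq[m],\label{eq:gram-sum}\\
 \sum_{B,B'}\frac{\|G(B,B')\|^2}{\pi(B)\pi(B')}&\le\E_y\|P(y)\|^2.
 \label{eq:gram-norm}
\end{align}
\end{proposition}
\begin{proof}
Induct on $m$, for all $d$ at once. For $m=0$ take $G=P$. Otherwise write
$y=(z,y_m)$. For each $z$, apply Lemma~\ref{lem:one} to $P^\pm=P(z,\pm1)$ and
call the result $G^z$. Let $P'(z)$ have blocks
$(\sigma_i\sigma_j)^{-1/4}G^z_{ij}$. It is congruent to $G^z$, hence positive
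semidefinite, and $\E_z\|P'(z)\|^2\le\E_y\|P(y)\|^2$.

Apply the induction hypothesis to $P'$, in dimension $2d$, to obtain $G'$. For
$B\subseteq[m-1]$, write $B^0:=B$ and $B^1:=B\cup\{m\}$. Define
\[
 G(B^i,C^j):=(\sigma_i\sigma_j)^{1/4}\,G'(B,C)_{ij}.
\]
This matrix is congruent to $G'$. The weight of $B^i$ is $\sqrt{\sigma_i}$
times the weight of $B$ on $m-1$ coordinates, so the left sides of
\eqref{eq:gram-norm} for $G$ and $G'$ are equal. Finally, for
$A\subseteq[m-1]$ and $e\in\{0,1\}$,
\[
 \sum_{B\subseteq[m-1]}\ \sum_{i+j\equiv e\ (2)}G\bigl(B^i,(B\sd A)^j\bigr)
 =\rho^{|A|}\,\E_z\Bigl[z^A\sum_{i+j\equiv e\ (2)}G^z_{ij}\Bigr]
 =\rho^{|A|+e}\,\widehat P(A^e).
\]
This is \eqref{eq:gram-sum}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closure}}

\begin{proof}
Let $P(y):=(M_y)_-$ and $\mathcal E:=\E_y\|P(y)\|^2$, so that
$\E_y\Tr(M_yP(y))=-\mathcal E$. Take $G$ from Proposition~\ref{prop:gram}. Its
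scalar entries are indexed by states $s=(B,S)$ with $B\subseteq[m]$ and
$|S|\le\ell$. Set $\pi(s):=\pi(B)$, and declare
\[
 (B,S)\sim(B',S')
 \quad\Longleftrightarrow\quad
 B\sd B'\in\cA\ \text{ and }\ \partial(B\sd B')=S\sd S'.
\]
This relation is symmetric, and it is reflexive because $\varnothing\in\cA$.
All sums over pairs of states below are ordered. By \eqref{eq:gram-sum},
\[
 -\mathcal E=\sum_{A\in\cA}\ \sum_{S\sd S'=\partial A}
 \rho^{|A|}\widehat P(A)_{S,S'}
 =\sum_{s\sim t}G(s,t).
\]

Let $\approx$ be given by Lemma~\ref{lem:pivot}, and let $\mathcal D$ be the
set of ordered pairs on which it disagrees with $\sim$. Since $G\succeq0$, its
entries have nonnegative sum over each class, so
$\sum_{s\approx t}G(s,t)\ge0$. Cauchy--Schwarz and \eqref{eq:gram-norm} now
give
\[
 \mathcal E\le\sum_{(s,t)\in\mathcal D}|G(s,t)|
 \le\Bigl(\sum_{(s,t)\in\mathcal D}\pi(s)\pi(t)\Bigr)^{1/2}\mathcal E^{1/2}.
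\]
Thus $\mathcal E$ is at most three times the weight of the ordered open pairs.

Suppose $(B,S)$ and $(B',S')$ form an open pair. Then $A:=B\sd B'$ is the
symmetric difference of two members of $\cA$. Since $\partial$ is additive,
$\partial A=S\sd S'$, which has at most $2\ell$ elements. The two states are
unrelated, so $A\notin\cA$, and therefore $A\in\cA^+$. The pair is determined
by $(A,B,S)$. Summing over $B$ with \eqref{eq:price}, and over the $N$ choices
of $S$, proves the theorem.
\end{proof}

\section{Short derivations are narrow}\label{sec:count}

In this section the supports are random and the signs play no role. Assume the
hypotheses of Theorem~\ref{thm:main}, and set
\[
 \rho:=6\eps,\quad \lambda:=\log(en/\ell),\quad T:=\lceil\ell\lambda\rceil,
 \quad w:=\lceil1200\,\ell L\rceil,\quad \nu:=n/w,\quad
 \Lambda:=m/\mathsf D_{k,w}.
\]
We have $1\le L\le\lambda$ and $\lambda\ge24$. Hence $w\le1201\ell\lambda$, and
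\begin{equation}\label{eq:params}
 \nu\ge\frac{e^{\lambda-1}}{1201\lambda}\ge e^{\lambda/2}\ge8,
 \qquad T\le2\ell\lambda\le4\ell\log\nu.
\end{equation}
Let $C_k$ be the constant of Lemma~\ref{lem:count} below. We choose $c_k$ in
\eqref{eq:threshold} small enough that
\begin{equation}\label{eq:subcritical}
 (2\rho)^2\,C_k\Lambda\le e^{-10}.
\end{equation}
This is possible because $\Lambda\le c_k1201^{k/2-1}\eps^{-2}$.

\begin{definition}[Derivable and narrow sets]
The family $\cG$ of \emph{derivable} sets is the smallest family of subsets of
$[m]$ that contains $\varnothing$ and all singletons and obeys the rule
\[
 A,A'\in\cG,\quad|A\sd A'|\le2T,\quad|\partial(A\sd A')|\le2\ell
 \quad\Longrightarrow\quad A\sd A'\in\cG.
\]
Write $V(A):=\bigcup_{a\in A}F_a$. A set $A$ is \emph{narrow} if every
$B\subseteq A$ with $|B|>w$ has a partition $B=J\cup J'$ with
$|J|,|J'|\ge|B|/3$ and $|V(J)\cap V(J')|\le w$.
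\end{definition}

Every derivable set has size at most $2T$ and boundary of size at most $2\ell$.
Subsets of narrow sets are narrow, and so are all sets of size at most $w$.

\subsection{Surplus, orderings, and the first moment}

Let $d_U(i)$ be the number of clauses of $U$ that contain the variable $i$.
The \emph{surplus} of $U$ is
\[
 \chi(U):=k|U|-2|V(U)|=\sum_{i\in V(U)}\bigl(d_U(i)-2\bigr).
\]
Variables of degree one lie in the boundary, so $\chi(U)\ge-|\partial U|$.

Given an ordering of $U$, join each occurrence of a variable, other than its
first, to the preceding occurrence. We call these connections \emph{links}.
There are $(k|U|+\chi(U))/2$ of them. The \emph{span} $g\ge1$ of a link is the
difference between the positions of its two clauses. The \emph{$u$-cost} of the
ordering is the sum of $\log(1+g/u)$ over all links. A set of size $t$ is
\emph{$(u,z)$-orderable} if at least $(u/e^3)^t$ of its orderings have $u$-cost
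at most $(k+6)t+z$.

\begin{lemma}[First moment]\label{lem:count}
There is $C_k$ such that, for $1\le u\le w$, $t\ge1$, $z\ge0$, and real
$\chi$, the expected number of $(u,z)$-orderable sets of size $t$ and surplus
at least $\chi$ is at most
\[
 e^{2z}\,(C_k\Lambda)^t\,(u/n)^{\chi/2}.
\]
\end{lemma}
\begin{proof}
Order the variables inside each support uniformly at random. A sequence of $t$
distinct clauses then has $kt$ slots. Its \emph{pattern} records which slots
are repeats, and the earlier slot to which each repeat is linked. Reveal the
slots in order. Each is uniform over at least $n-k+1\ge n/2$ values, so a
prescribed pattern with $j$ links occurs with probability at most $(2/n)^j$.

Put $Z:=(k+6)t+z$, and fix a set of $j$ repeat slots. Each has at most $k$
targets at any given span. A pattern of cost at most $Z$ satisfies
$1\le e^{2Z}\prod_{\text{links}}(1+g/u)^{-2}$. The number of such patterns is
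therefore at most
\[
 e^{2Z}\Bigl(k\sum_{g\ge1}(1+g/u)^{-2}\Bigr)^j\le e^{2Z}(ku)^j.
\]
There are at most $2^{kt}$ choices of the repeat slots, and
$(kt+\chi)/2\le j\le kt$. Since $u\le n$, the expected number of sequences with
cost at most $Z$ and surplus at least $\chi$ is at most
\[
 m^t\,2^{kt}\,e^{2Z}\,(2k)^{kt}\,(u/n)^{(kt+\chi)/2}.
\]
Divide by $(u/e^3)^t$ and use
$(m/u)(u/n)^{k/2}=m/\mathsf D_{k,u}\le\Lambda$. This gives the claim with
$C_k=(4k)^ke^{2k+15}$.
\end{proof}

\begin{lemma}[Ordering narrow sets]\label{lem:order}
\leavevmode
\begin{enumerate}
\item A nonempty narrow set of size $t$ is $(\min\{t,w\},0)$-orderable.
\item Let $U$ have size $t\ge w$ and be a disjoint union of at most three
narrow parts. If at most $f$ variables occur in more than one part, then $U$ is
$(w,\,2f\log(1+t/w))$-orderable.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with (2). Split each part recursively, using narrowness, until all
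blocks have size at most $w$. Consider the orderings that list the parts
consecutively, list $J$ before $J'$ at each split, and are arbitrary inside the
blocks.

Links inside a block have span less than $w$, so their total cost is at most
$kt$. Now take a split $B=J\cup J'$ with $|B|=b>w$. Each variable gives at most
one link between $J$ and $J'$. There are thus at most $w$ such links, with
total cost at most
\[
 w\log(1+b/w)\le b\,(w/b)^{1/2}.
\]
Charge $(w/b)^{1/2}$ to each clause of $B$. The split sets containing a given
clause have sizes larger than $w$ that grow by a factor of at least $3/2$ at
each step. So each clause is charged at most $\sum_{i\ge0}(2/3)^{i/2}<6$.
Finally, a variable gives at most two links between different parts, and each
costs at most $\log(1+t/w)$. The total cost is at most
$(k+6)t+2f\log(1+t/w)$.

A block of size $b$ has $b!\ge(b/e)^b$ orderings. If $b>w/3$, this is at least
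$(w/(3e))^b$. A block with $b\le w/3$ must be an entire part, so there are at
most three of these. For each of them, $x\log x\ge-1/e$ gives
$(b/e)^b\ge(w/(3e))^be^{-w/(3e)}$. The number of orderings is therefore at
least $(w/(3e))^te^{-w/e}\ge(w/e^3)^t$. This proves (2).

For $t\ge w$, statement (1) is (2) with a single part. For $t<w$, all
$t!\ge(t/e)^t$ orderings have $t$-cost at most $kt$.
\end{proof}

\subsection{The first derivable set that is not narrow}

\begin{proposition}\label{prop:narrow}
With probability at least $99/100$, every derivable set is narrow.
\end{proposition}
\begin{proof}
If $L=\lambda$, then $w\ge2T$ and there is nothing to prove. So assume
$L=\log(1/\eps)$, which is at least $\log(1/\rho)$.

\emph{Step 1: a balanced predecessor.} This step follows
\cite[Lemma 3.3]{ZRL}. List $\cG$ so that every set of size at least two is the
symmetric difference of two earlier sets, its \emph{premises}. Suppose some
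member is not narrow. Let $A$ be the first one, with premises $A_1,A_2$, and
let $B\subseteq A$ witness the failure, with $b:=|B|>w$.

Starting at $A$, repeatedly pass to a premise that contains more than $2b/3$
elements of $B$. This process stops, and it cannot reach a set of size at most
one. At the last set, each premise contains at most $2b/3$ elements of $B$, and
together they contain more than $2b/3$. One of them, call it $A_3$, therefore
has $b/3<|B\cap A_3|\le2b/3$. All of $A_1,A_2,A_3$ precede $A$, so all are
narrow.

\emph{Step 2: the witness.} Put $U:=A_1\cup A_2\cup A_3$ and $t:=|U|$. Then
$B\subseteq U$ and $w<t\le6T$. Let $h$ be the number of variables with
$d_U(i)\ge3$.

By the choice of $B$, more than $w$ variables occur in both $B\cap A_3$ and
$B\setminus A_3$. At most $2\ell$ of them lie in $\partial A_3$. Each of the
others occurs at least twice in $A_3$ and at least once in $U\setminus A_3$.
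Hence $h>w-2\ell$.

A variable of degree one in $U$ lies in some $\partial A_j$, so
$\chi(U)\ge h-6\ell$. Partition $U$ into the narrow sets $A_1$,
$A_2\setminus A_1$, and $A_3\setminus(A_1\cup A_2)$. Suppose a variable of
degree two in $U$ occurs in two different parts. Then $A_1$ or $A_2$ contains
exactly one of its two clauses, so it lies in $\partial A_1\cup\partial A_2$.
Thus at most $4\ell+h$ variables occur in more than one part. By
Lemma~\ref{lem:order}, $U$ is $(w,z)$-orderable with
$z=2(4\ell+h)\log(1+t/w)$.

\emph{Step 3: witnesses are unlikely.} We have $h>1198\ell$ and $h\ge w/2$. By
\eqref{eq:params}, $t/w\le24\ell\log\nu/(1200\ell)=(\log\nu)/50$. Consequently
\[
 e^{2z}\le\nu^{6h/50},\qquad \nu^{-(h-6\ell)/2}\le\nu^{-0.49h}.
\]
By Lemma~\ref{lem:count}, the expected number of witnesses with given $t$ and
$h$ is at most $(C_k\Lambda)^t\nu^{-h/3}$. Since \eqref{eq:subcritical} gives
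$C_k\Lambda\le\rho^{-2}/2$, we obtain
\[
 \sum_{1\le t\le6T}(C_k\Lambda)^t\le\rho^{-12T}\le\nu^{48\ell L},
 \qquad
 \sum_{h\ge w/2}\nu^{-h/3}\le2\nu^{-w/6}\le2\nu^{-200\ell L}.
\]
The product of these bounds is less than $1/100$.
\end{proof}

\subsection{The weight of the frontier}

Our family is
\begin{equation}\label{eq:family}
 \cA:=\{A\in\cG:\ |A|\le T\}.
\end{equation}

\begin{proposition}\label{prop:weights}
With probability at least $9/10$ over the supports,
\begin{equation}\label{eq:good}
 \sum_{\substack{A\in\cA\setminus\{\varnothing\}\\ \partial A=\varnothing}}
 \rho^{2|A|}\le1
 \qquad\text{and}\qquad
 3N\sum_{A\in\cA^+}(2\rho)^{2|A|}\le1.
\end{equation}
\end{proposition}
\begin{proof}
Two members of $\cA$ have a symmetric difference of size at most $2T$. Every
member of $\cA^+$ is therefore derivable, and so has size greater than $T$. On
the event of Proposition~\ref{prop:narrow}, the left sides of \eqref{eq:good}
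are at most
\[
 W_0:=\sum_{\substack{A\ne\varnothing\text{ narrow}\\ \partial A=\varnothing}}
 \rho^{2|A|},
 \qquad
 W_1:=3N\sum_{\substack{A\text{ narrow},\ |A|>T\\ |\partial A|\le2\ell}}
 (2\rho)^{2|A|}.
\]
Apply Lemma~\ref{lem:order}(1) and Lemma~\ref{lem:count} with
$u=\min\{t,w\}$, together with \eqref{eq:subcritical}. The sets in $W_0$ have
nonnegative surplus, so $\E W_0\le\sum_{t\ge1}e^{-10t}<1/100$. The sets in
$W_1$ have surplus at least $-2\ell$, and for them $u\ge\ell$. Both $N$ and
$(n/\ell)^\ell$ are at most $(en/\ell)^\ell\le e^T$. Hence
\[
 \E W_1\le3e^{2T}\sum_{t>T}e^{-10t}<1/100.
\]
Markov's inequality and Proposition~\ref{prop:narrow} complete the proof.
\end{proof}

\section{From near-positivity to the lower bound}\label{sec:proof}

\begin{proposition}\label{prop:mean}
Under the hypotheses of Theorem~\ref{thm:main}, if $\eps^2m\ge1$, then
$\E\sos_\ell(I)\ge2\eps$.
\end{proposition}
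\begin{proof}
Fix supports that satisfy \eqref{eq:good}. Define $\Phi_y$ by
\eqref{eq:moments}, with $\rho=6\eps\le1/3$ and the family \eqref{eq:family}.
This family does not depend on the signs, and it contains every singleton.
Orthonormality of the characters $y^A$ gives
\[
 \E_y\Phi_y(V_I)=\frac1m\sum_a\E_y\bigl[y_a\Phi_y(x^{F_a})\bigr]=\rho,
 \qquad \E_y\Phi_y(1)^2\le2.
\]
Put $\eta_y:=\|(M_y)_-\|$. Theorem~\ref{thm:closure} and \eqref{eq:good} give
$\E_y\eta_y^2\le1$.

Add $\eta_y$ times the uniform expectation on the cube to $\Phi_y$. This adds
$\eta_y$ times the identity to $M_y$, which makes it positive semidefinite. It
does not change the value on $V_I$, which has no constant term. The new
functional has mass $Z_y:=\Phi_y(1)+\eta_y\ge0$. If $Z_y>0$, dividing by $Z_y$
gives a pseudoexpectation. If $Z_y=0$, the moment matrix has zero diagonal and
the functional vanishes. In both cases,
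\[
 \Phi_y(V_I)\le Z_y\,\sos_\ell(I).
\]
Since $\E_yZ_y^2\le(\sqrt2+1)^2<6$, Cauchy--Schwarz yields
$\E_y\sos_\ell(I)^2\ge\rho^2/6=6\eps^2$.

Averaging over the supports with Proposition~\ref{prop:weights}, we find
$\E\sos_\ell(I)^2\ge5\eps^2$. By \eqref{eq:concentration} the variance is at
most $1/m\le\eps^2$. Thus $(\E\sos_\ell(I))^2\ge4\eps^2$, and the mean is
nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps^2m<1$, the asserted probability is negative and the claim is trivial.
Otherwise combine Proposition~\ref{prop:mean} with the tail bound in
\eqref{eq:concentration}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
The definition of $R$ says that $m=\eps^{-2}n^{k/2}/R^{k/2-1}$, and $R\le n$
says that $\eps^2m\ge n$. Take
\[
 c'_k:=\min\{e^{-23},\,c_k^{2/(k-2)}\},
 \qquad
 \ell:=\lfloor c'_kR/\log(1/\eps)\rfloor.
\]
If $2\ell<k$, then $\deg_\eps(I)>2\ell$ by definition. Otherwise
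Theorem~\ref{thm:main} applies and gives $\deg_\eps(I)>2\ell$ with probability
at least $1-2e^{-n/2}$. In either case $\deg_\eps(I)\ge\ell+1$, which proves
the lower bound.

For the upper bound we use the strong refutation theorem of~\cite{SH}. It
assumes that $\eps,\delta'>0$ are fixed, that $k\le\ell\le n/3$ with
$\ell\log n\le n^{1-\delta'}$, and that
$C_{k,\delta'}\eps^{-2}\mathsf D_{k,\ell}\le m\le n^{O_k(1)}$. It gives an SoS
proof of $V_I\le\eps$ of degree $O_k(\ell)$ with probability $1-o(1)$. Apply it
with $\delta'=\delta/2$ and $\ell=\lceil CR\rceil$, where $C$ is large in terms
of $k$ and $\delta$.
\end{proof}

\section{Predicates with random literals}\label{sec:csp}

Let $Q:\{\pm1\}^K\to\{0,1\}$ be a fixed predicate. Constraint $a$ has a uniform
ordered tuple $(i_{a1},\dots,i_{aK})$ of distinct variables and a uniform
literal vector $Y_a\in\{\pm1\}^K$, all independent. Put
\[
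 \val(x):=\frac1m\sum_aQ(Y_{a1}x_{i_{a1}},\dots,Y_{aK}x_{i_{aK}}).
\]
If $Q$ has Fourier degree $k$, then \cite{SH} certifies
$\val\le\widehat Q(\varnothing)+\eps$ on the curve \eqref{eq:curve}, for fixed
$\eps$ and in the same range of levels as for $k$XOR. The next theorem matches
this up to the factor $L$ in the degree.

\begin{theorem}\label{thm:csp}
Let $Q$ have Fourier degree $k\ge3$. There is $c_Q>0$ with the following
property. Let $0<\eps\le c_Q$ and $k/2\le\ell\le e^{-23}n$, with $n\ge K$ and
$L$ as in \eqref{eq:L}. If $m\le c_Q\eps^{-2}n^{k/2}/(\ell L)^{k/2-1}$, then
with probability at least $1-2e^{-c_Q\eps^2m}$ some pseudoexpectation of degree
$2\ell$ satisfies $\pE\val>\widehat Q(\varnothing)+\eps$.
\end{theorem}
\begin{proof}
Choose $S\subseteq[K]$ with $|S|=k$ and $\beta:=|\widehat Q(S)|>0$; note that
$\beta\le1$. As in the Fourier reduction of~\cite{SH}, the supports
$F_a:=\{i_{aj}:j\in S\}$ and the signs
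$y_a:=\sign(\widehat Q(S))\prod_{j\in S}Y_{aj}$ form a random $k$XOR instance
$I$. Let $\pE$ attain $\sos_\ell(I)$, and choose it as a function of $I$ alone.

For nonempty $S'\ne S$, the product $\prod_{j\in S'}Y_{aj}$ has mean zero
conditional on all the tuples and on $I$. The Fourier expansion of $Q$
therefore gives
\[
 \E\bigl[\pE\val\bigr]-\widehat Q(\varnothing)=\beta\,\E\sos_\ell(I).
\]
We may assume $\eps^2m\ge1$, since otherwise the claim is trivial for
$c_Q\le1/2$. For small $c_Q$, Proposition~\ref{prop:mean} applies at advantage
$\eps/\beta\ge\eps$, and the right side is at least $2\eps$. Replacing one
constraint changes $\max_{\pE}\pE\val$ by at most
$2\sum_{S'}|\widehat Q(S')|/m$. The bounded-differences inequality finishes the
proof.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

\paragraph{The last logarithm.}
We expect Theorem~\ref{thm:main} to hold with $L=1$, but a better count of
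$\cG$ is unlikely to prove this. The following is a heuristic only. At density
$\eps^{-2}\mathsf D_{k,\ell}$, a typical even set of about $\ell$ boundary
variables should be cancelled by some $\ell\log(n/\ell)/\log(1/\eps)$ further
clauses. A derivation of size $2T$ can hold about $\log(1/\eps)$ such groups at
once and remove them later. It can then imitate a derivation of width
$\ell\log(1/\eps)$. Removing the loss probably requires fractional weights on
derivable sets, together with a positivity argument that goes beyond cliques.

\paragraph{Advantage over a higher baseline.}
Theorem~\ref{thm:csp} measures the advantage over a random assignment. At lower
densities, the relevant baseline is the best value of a $t$-wise uniform local
distribution~\cite{AOW,KMOW}. Exceeding that baseline by $\eps$ would require
keeping some Fourier coefficients at full strength while giving the others bias
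$\rho$. Theorem~\ref{thm:closure} damps all of them.

\paragraph{General semidefinite programs.}
Proposition~\ref{prop:gram} does not depend on the matrix being a moment
matrix, but the derivable family does. We do not know whether every
semidefinite relaxation of size $(n/\ell)^{c\ell}$ fails at the density
\eqref{eq:threshold}.

\end{document}
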